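# On the Number of Sweeps Needed for Exact Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often an algorithm with nearly linear memory must read the cost matrix in order to solve an optimal transport (OT) problem. One reading, or *sweep*, is what a Sinkhorn iteration spends. For two empirical measures with $n$ atoms and polynomially bounded integer costs, we give a randomized hybrid algorithm that finds an exactly optimal plan in $n^{4/9+o(1)}$ sweeps with $\widetilde{\mathcal O}(n)$ memory. This is polynomially fewer than the $\sqrt n$ iterations of interior-point methods. At this memory, the best published bounds that we know of are $\widetilde{\mathcal O}(n)$ sweeps for general costs and $n^{2/3+o(1)}$ sweeps for unweighted bipartite matching. The hybrid starts with an accelerated method that reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ sweeps, and it finishes with a small number of shortest-path computations.

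## 1 Introduction

In statistical applications, optimal transport is usually computed between two samples. The $n^2$ costs are then too many to store, and they are recomputed from the data whenever they are needed. The Sinkhorn algorithm [11] suits this situation, since it keeps two vectors of length $n$ and reads the cost matrix once per iteration. The problem of accelerating it therefore has a natural general form: how few sweeps suffice for a method that keeps $\widetilde{\mathcal O}(n)$ numbers?

For costs in $[0,1]$ and additive accuracy $\varepsilon$, the Sinkhorn algorithm takes $\widetilde{\mathcal O}(1/\varepsilon^2)$ sweeps [4, 12]. Lin, Ho and Jordan [18] proposed a hybrid in which an accelerated method supplies the starting point of a classical one, and they stated a bound of $\widetilde{\mathcal O}(n^{1/3}/\varepsilon)$ sweeps. That bound rests on their inequality (8), which cannot hold as written, because the diagonal of the dual Hessian consists of the current row and column sums. Their journal article [19] gives $\widetilde{\mathcal O}(n^{1/3}/\varepsilon^{4/3})$. Dual extrapolation takes $\widetilde{\mathcal O}(1/\varepsilon)$ sweeps [16] and can be run in linear memory [6].

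None of these bounds is useful for exact solutions, which require $\varepsilon<1/n$. An interior-point method in nearly linear memory takes $\widetilde{\mathcal O}(n)$ sweeps of a dense matrix [20]. Van den Brand, Song and Weng [8] reduce this to $\widetilde{\mathcal O}(\sqrt n)$ with $\widetilde{\mathcal O}(n^{3/2})$ memory, and $\widetilde{\mathcal O}(\sqrt n)$ is also the iteration count of the nearly linear time method of [7]. For unweighted matching in nearly linear memory, Assadi et al. [6] obtain $n^{3/4+o(1)}$ sweeps by following an approximation algorithm with augmenting paths. Hoppenworth, Li, Mahabadi and Tarnawski [15] recently lowered this to $n^{2/3+o(1)}$ through a new shortest-path algorithm.

We show that a hybrid algorithm passes below $\sqrt n$, with general costs and nearly linear memory. The paper makes two contributions.

1. Our main result is that exact OT between empirical measures with $n$ atoms takes $n^{4/9+o(1)}$ sweeps and $\widetilde{\mathcal O}(n)$ memory (Theorem 4.3). The same bounds hold for maximum-weight bipartite matching in a graph stream. More generally, any $P$-pass algorithm for directed shortest paths gives $\widetilde{\mathcal O}((nP)^{1/3})$ sweeps.

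2. For the first stage of the hybrid, we construct an accelerated sampling method, *Chartsweep*. It returns a sparse plan and a dual certificate of accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ sweeps (Theorem 3.5). It keeps its dual iterates nearly rigid on clusters of atoms, so that large constraint violations have short descriptions.

We bound sweeps and memory, and we make no claim about arithmetic cost. A sweep of our method samples entries rather than summing them, and convex programs of polynomial size are solved between sweeps.

Several ingredients are borrowed. Sampling constraints and doubling the weights of violated ones is due to Clarkson [9]; see [1, 5] for sampling methods in matching. We use the random partitions of [21] and the cost scaling of [13]. Our growing radii follow the idea of online covering [2], and our spreading term plays the role of a volumetric barrier [23]. Finishing an approximate solution by augmenting paths is the pattern of [6, 15, 17].

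**Organization.** Section 2 describes the model and the basic tools. Section 3 presents and analyzes Chartsweep, and Section 4 does the same for the hybrid. Section 5 lists open questions. Routine proofs are in Appendix A.

**Notation.** We write $t_-=\max\{-t,0\}$. The symbol $\operatorname{avg}_v$ denotes the average over all $2n$ atoms, and $\operatorname{avg}_t$ the average over the rounds of a phase. The notation $\widetilde{\mathcal O}$ hides powers of $\log n$. Throughout, $n\ge3$, and $\Lambda$ is the least power of two exceeding $C_0\log n$, where $C_0$ is a sufficiently large absolute constant.

## 2 Problem Setup

### 2.1 OT between empirical measures

Let $I$ be the set of $n$ rows, $J$ the set of $n$ columns, and $V=I\sqcup J$. The input is a list $E$ of *arcs* $e=(i,j)\in I\times J$ with costs $c_e$ of $\mathcal O(\log n)$ bits. Every pair occurs at least once, and we allow parallel arcs with $|E|\le 2n^2$. Both marginals are uniform, so some optimal plan is a perfect matching. We write $\mathrm{OPT}$ for its average cost.

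A *sweep* reads $E$ once, in an arbitrary order. The *memory* is the number of bits held during a sweep. Computation between sweeps sees only the contents of the memory and is not charged.

For a potential $x\in\mathbb R^V$, define the slack of $e=(i,j)$ and the dual value by

$$\ell_e(x):=c_e-x_i+x_j,\qquad b(x):=\frac1n\Big(\sum_{i\in I}x_i-\sum_{j\in J}x_j\Big).$$

We call $x$ *feasible on* $F\subseteq E$ if $\ell_e(x)\ge0$ for all $e\in F$, and *feasible* if this holds on $E$. By duality, $\mathrm{OPT}$ is the maximum of $b$ over feasible potentials. For nonnegative arc weights $\lambda$, put

$$\lambda[x]:=\sum_e\lambda_e\ell_e(x),\qquad |\lambda|[x]:=\sum_e\lambda_e|\ell_e(x)|.$$

Until Section 4, all costs lie in $[0,1]$. Let $Q:=[0,1]^V$, and let $x^{\rm init}\in Q$ equal $0$ on $I$ and $1$ on $J$. Its slacks lie in $[1,2]$.

### 2.2 Some key properties

**Lemma 2.1.** *There is a feasible $x^*\in Q$ with $b(x^*)=\mathrm{OPT}$.*

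*Proof.* Shift an optimal potential so that $\min_{j\in J}x_j=0$. Replace each $x_i$ by $\min_{e=(i,j)}(c_e+x_j)\in[0,1]$, and then each $x_j$ by $\min\{x_j,1\}$. Both steps preserve feasibility, and neither decreases $b$. □

Our main sampling tool is a *monitor*. It has a block length $N$ and a fixed family $\mathcal A$ of subsets of $E$, each described by $\beta$ bits. Rounds are grouped into consecutive blocks of $N$. In each round, the monitor draws $N(\beta+\Lambda)$ arcs independently. It is then given a set $A_t\in\mathcal A$ containing none of them, and we say that the arcs of $A_t$ are *flagged*. An arc is drawn with probability proportional to $2^k$, where $k$ is the number of times it has been flagged in the current block.

**Lemma 2.2.** *Except with probability $e^{-\Lambda}$ per round, every arc is flagged at most $\Lambda$ times per block, however the sets $A_t$ are chosen. A round takes one sweep, and the memory is $\widetilde{\mathcal O}(N(\beta+1))$.*

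*Proof.* A fixed set with more than a $1/N$ fraction of the weight is missed with probability at most $e^{-\beta-\Lambda}$. By a union bound over $\mathcal A$, we may assume that $A_t$ has at most a $1/N$ fraction. The total weight in a block then stays below $2n^2(1+1/N)^N\le2^\Lambda$, which bounds the number of flags. The weights are computed from the descriptions stored for the current block, and the draws are made by reservoir sampling. □

The next two lemmas are proved in Appendix A. In paths, arcs may be traversed in either direction.

**Lemma 2.3.** *Let $G\subseteq E$ be a set of arcs that can be recognized as they are read. In $\Lambda$ sweeps and $\widetilde{\mathcal O}(n)$ memory, one can compute $\Lambda$ partitions of $V$ such that, with probability at least $1-n^{-10}$:*

1. *any two vertices in the same part are joined by a path of at most $\Lambda$ arcs of $G$;*
2. *every arc of $G$ lies inside a part of at least one partition.*

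**Lemma 2.4.** *Let $T\le \min\{2^\Lambda,n^{\mathcal O(1)}\}$ be a power of two. Suppose that nonnegative weights $\lambda_1,\dots,\lambda_T$ arrive one at a time, each with $\widetilde{\mathcal O}(n)$ nonzero entries of $\mathcal O(\log n)$ bits. Let $\bar\lambda$ be their average. In $\widetilde{\mathcal O}(n)$ memory, one can produce a set $F'$ of $\widetilde{\mathcal O}(n)$ arcs such that*

$$|\bar\lambda|[x]\le2\bar\lambda[x]+1\qquad\text{for every $x\in Q$ feasible on $F'$.}\tag{1}$$

## 3 Chartsweep: An Accelerated Sampling Algorithm

Fix $\varepsilon\in[n^{-2},1]$. The algorithm runs $q:=\lceil\log_{4/3}(2/\varepsilon)\rceil$ phases, each of which reduces the bound on the duality gap by a quarter. The *scales* are the powers of two in $[4^{-q},32\Lambda^2]$. There are at most $\Lambda$ of them.

**Charts.** A phase starts from a base point $x^0\in[-1,2]^V$ whose slacks lie in $[4^{-q},4]$. For each scale $\sigma\le4$, we apply Lemma 2.3 to $\{e:\ell_e(x^0)\le\sigma\}$. Each resulting partition is a *chart* of scale $\sigma$, so there are at most $\Lambda^2$ charts. For a chart $\chi$ of scale $\sigma$ and a vertex $v$ in the part $A$, define

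$$y_{\chi,v}(x):=(x-x^0)_v-\frac1{|A|}\sum_{u\in A}(x-x^0)_u,\qquad a_{\chi,v}(x):=\frac{|y_{\chi,v}(x)|}{\sigma}.$$

The *distortion* of $x$ is the convex function $D(x):=\sum_\chi\operatorname{avg}_v a_{\chi,v}(x)$. We put $K:=\Lambda^7$ and $\mathcal D:=\{x\in Q:D(x)\le2K\}$.

The *home chart* of $e=(i,j)$ is the first chart that has $i$ and $j$ in one part, among the charts of the least scale $\sigma\ge\ell_e(x^0)$. For this chart,

$$\sigma\le2\ell_e(x^0),\qquad \ell_e(x)=\ell_e(x^0)-y_{\chi,i}(x)+y_{\chi,j}(x).\tag{2}$$

A *$\gamma$-state* consists of a base point, its charts, and a stored set $F\subseteq E$ with the following property:

$$x\in Q\text{ feasible on }F,\quad b(x)\ge\mathrm{OPT}\quad\Longrightarrow\quad b(x)\le b(x^0)+\gamma\ \text{ and }\ D(x)\le K.\tag{3}$$

In particular, $D(x^*)\le K$. A phase that starts from a $\gamma$-state has $T$ rounds and uses the parameters

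$$\eta:=\frac{\gamma}{8\Lambda^2},\qquad T:=\text{the least power of two with }T^2\ge\frac{128\Lambda^2K}{\eta}.\tag{4}$$

Since $\varepsilon<\gamma\le2$ in every phase, we have $4\Lambda^2\le T\le\widetilde{\mathcal O}(n)$ and $\log_2T<\Lambda$.

**The program of one round.** For a pseudometric $d$ on $V$ and a scale $\tau$, let

$$p_\tau(v,u):=\frac{e^{-d(u,v)/\tau}}{\sum_{u'}e^{-d(u',v)/\tau}},\qquad S(d):=-\sum_\tau\operatorname{avg}_v\log\Big(\operatorname{avg}_ue^{-d(u,v)/\tau}\Big).$$

The function $S$ is smooth, concave and strictly increasing in each distance. It satisfies $0=S(0)\le S(d)\le\Lambda^2$.

The phase maintains radii $\delta_{\chi,v}\in[1,4^{q+1}]$, and exceeding a radius is penalized by

$$\var(a,\delta):=\int_\delta^{\max\{a,\delta\}}\log(s/\delta)\,ds.$$

Let $H\subseteq E$ connect $V$. For $z$ feasible on $H$, let $d_{H,z}$ be the shortest-path pseudometric of $H$ with lengths $\ell_e(z)$. A round solves

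$$\max_{z\in\mathcal D\text{ feasible on }H}\ \ \frac{b(z)}\eta+S(d_{H,z})-\frac TK\sum_\chi\operatorname{avg}_v\var\big(a_{\chi,v}(z),\delta_{\chi,v}\big).\tag{5}$$

The last term confines large deviations to a small set of vertices for the whole phase. The middle term pulls apart those clusters that can be separated cheaply. The clusters that remain will form the charts of the next phase.

**Monitors.** Let $H_t$ be the sample and $z_t$ the iterate of round $t$. We use two kinds of monitors.

*Slack monitors.* There is one for each chart $\chi$, of scale $\sigma$, and each block length $N\in\{1,2,4,\dots,T\}$. Put $\rho_N:=N\sigma/(192\Lambda^2)$, and let $\xi_v$ be $y_{\chi,v}(z_t)$ rounded toward zero to a multiple of $\rho_N$. The monitor flags the arcs $e=(i,j)$ with home chart $\chi$ for which $\ell_e(x^0)-\xi_i+\xi_j\le-2\rho_N$. For arcs with this home chart, (2) gives

$$\ell_e(z_t)\le-4\rho_N\ \Longrightarrow\ e\text{ is flagged}\ \Longrightarrow\ \ell_e(z_t)<0.\tag{6}$$

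Hence no sampled arc is flagged. Since $D(z_t)\le2K$, the vector $\xi$ has at most $768nK\Lambda^2/N$ nonzero entries, so $\beta=\widetilde{\mathcal O}(n/N)$. Thus larger violations have shorter descriptions, and they can be tracked over longer blocks in the same memory.

*The metric monitor.* Its block length is $4\Lambda^2$. The greedy spanner [3] is a set $H'\subseteq H_t$ of $\mathcal O(n)$ arcs with $d_{H',z_t}\le\Lambda d_{H_t,z_t}$. The monitor flags $e=(i,j)$ when $d_{H',z_t}(i,j)>\Lambda\ell_e(z_t)$. No sampled arc is flagged, and the pair $(H',z_t)$ describes the flagged set with $\beta=\mathcal O(n\log n)$ bits. Every unflagged arc satisfies

$$d_{H_t,z_t}(i,j)\le\Lambda\ell_e(z_t).\tag{7}$$

---

**Algorithm 1:** CHARTSWEEP$(c,\varepsilon)$

**Input:** $x^0=x^{\rm init}$ with its charts, $F=\emptyset$, $\gamma=2$, and a stored spanning tree of $E$.

**repeat** $q$ times:

- **Step 1:** Set $\eta$ and $T$ by (4), set $\delta^0\equiv1$, and reset the monitors.
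- **Step 2:** For $t=1,\dots,T$:
  - In one sweep, draw the samples of all monitors. Let $H_t$ be their union with the tree.
  - Obtain $(z_t,\lambda_t)$ from (5), with $H=H_t$ and $\delta=\delta^{t-1}$, as in Lemma 3.1.
  - Set $\delta^t_{\chi,v}=\max\{\delta^{t-1}_{\chi,v},a_{\chi,v}(z_t)\}$, update the monitors, and pass $\lambda_t$ to Lemma 2.4.
- **Step 3:** With $\bar z=\operatorname{avg}_tz_t$, set
$$\pi_v=\min\Big\{\frac\Lambda T,\ \frac{16\Lambda^2}{T^2}\sum_\chi\lceil\delta^T_{\chi,v}\rceil\Big\},\qquad x^1_v=\frac{x^0_v+\bar z_v}2+\begin{cases}-\pi_v,&v\in I,\\ +\pi_v,&v\in J.\end{cases}$$
- **Step 4:** Add the set $F'$ of Lemma 2.4 to $F$. Replace $x^0$ by $x^1$, compute its charts, and replace $\gamma$ by $3\gamma/4$.

**Output:** $x^0$, and a matching $M\subseteq F$, not necessarily perfect, that minimizes $\sum_{e\in M}c_e+(n-|M|)$.

---

### 3.1 Technical lemmas

We consider one phase that starts from a $\gamma$-state, and we assume that the conclusions of Lemmas 2.2 and 2.3 hold. The first lemma records the optimality conditions of (5). Given $H$ and $z$, let $p_\tau$ be computed from $d_{H,z}$, and define

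$$w_v(x):=\sum_\tau\frac1\tau\sum_up_\tau(v,u)\,\big|(x-z)_u-(x-z)_v\big|.$$

**Lemma 3.1.** *There are $z\in\mathcal D$, feasible on $H$, and weights $\lambda\ge0$ on $H$, with dyadic entries of $\mathcal O(\log n)$ bits, such that the following holds. Put $\delta^+_{\chi,v}:=\max\{\delta_{\chi,v},a_{\chi,v}(z)\}$. Then, for all $x\in\mathcal D$,*

$$\frac{b(x)-b(z)}\eta+\lambda[x]\le\Lambda^2+1+\frac TK\sum_\chi\operatorname{avg}_v\big(a_{\chi,v}(x)-\delta^+_{\chi,v}\big)\log\frac{\delta^+_{\chi,v}}{\delta_{\chi,v}},\tag{8}$$

$$\operatorname{avg}_vw_v(x)\le|\lambda|[x]+\Lambda^2+1.\tag{9}$$

These conditions involve only stored data, and the algorithm takes any pair that satisfies them.

*Proof.* We find real $z$ and $\lambda$ for which both inequalities hold without the terms $+1$. Rounding is treated in Section A.3.

In (5), replace $d_{H,z}$ by a variable $d$ in the cone of pseudometrics, subject to $d(i,j)\le\ell_e(z)$ for $e=(i,j)\in H$. This is a concave maximization over a compact convex set. Since $d_{H,z}$ is the largest admissible $d$, we have $d=d_{H,z}$ at a maximizer.

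Let $x^\circ:=(1-\theta)x^*+\theta x^{\rm init}$. For a suitable $\theta=n^{-\mathcal O(1)}$, we have $D(x^\circ)\le3K/2$, and all slacks of $x^\circ$ are at least $\theta$. Thus $(x^\circ,0)$ satisfies Slater's condition. Consequently, there are multipliers $\lambda\ge0$ such that the maximizer $(z,d)$ also maximizes the Lagrangian, and $\lambda[z]=\sum_e\lambda_ed(e)$.

In the variable $d$, this says that $d$ maximizes $S(d)-\sum_e\lambda_ed(e)$ over the cone. Differentiating in the directions $\pm d$ and using concavity gives

$$\lambda[z]=\langle\nabla S(d),d\rangle\le S(d)-S(0)\le\Lambda^2.\tag{10}$$

Next, differentiate in the direction of the pseudometric $h(u,v):=|(x-z)_u-(x-z)_v|$. On an arc it equals $|\ell_e(x)-\ell_e(z)|$, so

$$\operatorname{avg}_vw_v(x)=\langle\nabla S(d),h\rangle\le\sum_e\lambda_eh(e)\le|\lambda|[x]+\lambda[z].$$

Together with (10), this proves (9).

In the variable $z$, differentiate the Lagrangian along the segment from $z$ to $x$. The function $\var(\cdot,\delta_{\chi,v})$ is continuously differentiable, and its derivative at $a_{\chi,v}(z)$ is $\log(\delta^+_{\chi,v}/\delta_{\chi,v})\ge0$. By convexity of $a_{\chi,v}$,

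$$\frac{b(x)-b(z)}\eta+\lambda[x]-\lambda[z]\le\frac TK\sum_\chi\operatorname{avg}_v\big(a_{\chi,v}(x)-a_{\chi,v}(z)\big)\log\frac{\delta^+_{\chi,v}}{\delta_{\chi,v}}.$$

Whenever the logarithm is nonzero, $a_{\chi,v}(z)=\delta^+_{\chi,v}$. Hence (8) follows from (10). □

Summing over the rounds controls the total radius $Z:=\sum_\chi\operatorname{avg}_v\delta^T_{\chi,v}$.

**Lemma 3.2.** *For all $x\in\mathcal D$,*

$$\frac{b(x)-b(\bar z)}\eta+\bar\lambda[x]+\frac ZK\le2\Lambda^2.\tag{11}$$

*Proof.* Fix $\chi$ and $v$. Since $\delta^t\log(\delta^t/\delta^{t-1})\ge\delta^t-\delta^{t-1}$ and $\log\delta^T\le\Lambda$,

$$\sum_{t=1}^T\big(a(x)-\delta^t\big)\log\frac{\delta^t}{\delta^{t-1}}\le\Lambda a(x)-\delta^T+1.$$

The average over $t$ of the right side of (8) is therefore at most

$$\Lambda^2+1+\frac{\Lambda D(x)-Z+\Lambda^2}K.$$

Using $D(x)\le2K$ gives (11). □

The next lemma shows that the correction $\pi$ restores feasibility on all of $E$. The acceleration comes from the factor $T^{-2}$ in $\pi$.

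**Lemma 3.3.** *Every arc $e\in E$ satisfies*

$$\ell_e(x^1)\ge\tfrac14\ell_e(x^0)+\tfrac12\operatorname{avg}_t|\ell_e(z_t)|.\tag{12}$$

*Proof.* We claim that, for $e=(i,j)$,

$$\operatorname{avg}_t\ell_e(z_t)_-\le\tfrac14\ell_e(x^0)+\pi_i+\pi_j.\tag{13}$$

Step 3 and the identity $s=|s|-2s_-$ give

$$\ell_e(x^1)=\tfrac12\ell_e(x^0)+\tfrac12\operatorname{avg}_t|\ell_e(z_t)|-\operatorname{avg}_t\ell_e(z_t)_-+\pi_i+\pi_j,$$

so the claim implies (12).

**Proof of claim (13):** Let $\chi$ be the home chart of $e$, and let $\sigma$ be its scale. Write $m_t:=\ell_e(z_t)_-$ and $m:=\max_tm_t$. Since $z_t\in Q$, and by (2),

$$m\le\min\big\{1,\ \sigma(\delta^T_{\chi,i}+\delta^T_{\chi,j})\big\}.$$

Splitting according to the size of $m_t$, with $N$ ranging over powers of two, we have

$$m_t\le4\rho_1+\sum_{N<T}8\rho_N\mathbf 1\{m_t\ge4\rho_N\}+m\,\mathbf 1\{m_t\ge4\rho_T\}.$$

By (6) and Lemma 2.2, the event $m_t\ge4\rho_N$ occurs in at most a $\Lambda/N$ fraction of the rounds. Therefore,

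$$\operatorname{avg}_tm_t\le\frac{(4+8\Lambda^2)\sigma}{192\Lambda^2}+\frac{\Lambda m}T\le\frac\sigma{16}+\frac{\Lambda m}T.$$

If $\sigma\ge16\Lambda/T$, the last term is at most $\sigma/16$. Otherwise, it is at most

$$\min\Big\{\frac\Lambda T,\ \frac{16\Lambda^2}{T^2}\big(\delta^T_{\chi,i}+\delta^T_{\chi,j}\big)\Big\}\le\pi_i+\pi_j.$$

In both cases, (13) follows from $\sigma\le2\ell_e(x^0)$. □

We can now show that the phase restores its own hypothesis.

**Lemma 3.4.** *The point $x^1$, its charts and the set $F\cup F'$ form a $(3\gamma/4)$-state.*

*Proof.* We have $\bar z\in Q$ and $\pi_v\le1/2$, so $x^1\in[-1,2]^V$ and its slacks are at most $4$. By (12) and induction from $x^{\rm init}$, the slacks after $k\le q$ phases are at least $4^{-k}$. In particular, $x^1$ is feasible.

Let $x\in Q$ be feasible on $F\cup F'$, with $b(x)\ge\mathrm{OPT}$. By (3), $x\in\mathcal D$ and $b(x)-b(x^0)\le\gamma$. By (4), the correction lowers the dual value by

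$$2\operatorname{avg}_v\pi_v\le\frac{64\Lambda^2Z}{T^2}\le\frac{\eta Z}{2K}.$$

Since $b(x^1)\le\mathrm{OPT}$, inequality (11) yields

$$0\le b(x)-b(x^1)\le\frac\gamma2+\frac\eta2\Big(2\Lambda^2-\bar\lambda[x]-\frac ZK\Big)+\frac{\eta Z}{2K}=\frac{5\gamma}8-\frac\eta2\bar\lambda[x].\tag{14}$$

By (1), $\bar\lambda[x]\ge-1/2$, and hence $b(x)-b(x^1)\le3\gamma/4$.

It remains to bound the distortion of $x$ in the new charts. Inequality (14) also gives $\bar\lambda[x]\le10\Lambda^2$. Let $w^t_v$ be the value of $w_v(x)$ in round $t$, and put $\bar w_v:=\operatorname{avg}_tw^t_v$. By (9) and (1),

$$\operatorname{avg}_v\bar w_v\le22\Lambda^2.\tag{15}$$

Write $\Delta:=x-x^1$. We claim that any $v,v'$ in the same part of a new chart of scale $\sigma$ satisfy

$$|\Delta_v-\Delta_{v'}|/\sigma\le128\Lambda^2(\bar w_v+\bar w_{v'})+9\Lambda.\tag{16}$$

Average (16) over $v'$ in the part of $v$, and then over $v$. By (15), the chart contributes at most $256\Lambda^2\cdot22\Lambda^2+9\Lambda\le\Lambda^5$ to the distortion. There are at most $\Lambda^2$ charts, so the new distortion is at most $K$.

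**Proof of claim (16):** By Lemma 2.3, $v$ and $v'$ are joined by a path $\Gamma$ of at most $\Lambda$ arcs, each with $\ell_e(x^1)\le\sigma$. Call a round $t$ *good* if $\sum_{e\in\Gamma}|\ell_e(z_t)|\le8\Lambda\sigma$ and the metric monitor flags no arc of $\Gamma$.

By (12), the sum has average at most $2\Lambda\sigma$, so the first condition fails in at most a quarter of the rounds. By Lemma 2.2, the second fails in at most a $\Lambda\cdot\Lambda/(4\Lambda^2)=1/4$ fraction. Thus at least half of the rounds are good.

Fix a good round, and let $h(u,u'):=|(x-z_t)_u-(x-z_t)_{u'}|$. By (7), $d_{H_t,z_t}(v,v')\le\tau$ for the scale $\tau:=8\Lambda^2\sigma$. Hence $p_\tau(v,u)\le e^2p_\tau(v',u)$ for every $u$, and

$$h(v,v')\le\sum_up_\tau(v,u)\big(h(v,u)+h(u,v')\big)\le8\tau(w^t_v+w^t_{v'}).$$

Summing along $\Gamma$ gives

$$\big|(z_t-x^1)_v-(z_t-x^1)_{v'}\big|\le\sum_{e\in\Gamma}|\ell_e(z_t)-\ell_e(x^1)|\le9\Lambda\sigma.$$

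Adding these two bounds and averaging over the good rounds proves (16). □

### 3.2 Main results

**Theorem 3.5.** *Suppose that the costs lie in $[0,1]$ and that $\varepsilon\in[n^{-2},1]$. With probability at least $1-n^{-5}$, Chartsweep returns a feasible $x\in[-1,2]^V$ and a matching $M$ such that*

$$\sum_{e\in M}c_e+(n-|M|)\le n\big(b(x)+\varepsilon\big).\tag{17}$$

*It uses $\mathcal O(\varepsilon^{-1/2}\log^{11/2}n)$ sweeps and $\widetilde{\mathcal O}(n)$ memory. In particular, every completion of $M$ to a perfect matching has average cost at most $\mathrm{OPT}+\varepsilon$.*

*Proof.* We first check that the initial data form a $2$-state. On $Q$ we have $b\le1=b(x^{\rm init})+2$. Charts of scale below $1$ consist of singletons, and every other chart contributes at most $2$ to the distortion. So (3) holds.

By Lemma 3.4, the algorithm ends in a $\gamma$-state with $\gamma\le\varepsilon$. Let $x$ be its base point. Applying (3) to $x^*$ gives $\mathrm{OPT}\le b(x)+\varepsilon$. Together with (3), this shows that every point of $Q$ that is feasible on $F$ has value at most $b(x)+\varepsilon$.

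Now consider the instance formed by $F$ and one arc of cost $1$ for each pair. By Lemma 2.1, its optimal value is at most $b(x)+\varepsilon$. This is (17).

A phase takes $T+\Lambda=\mathcal O(\Lambda^{11/2}\gamma^{-1/2})$ sweeps, and these bounds sum geometrically. There are at most $\Lambda^3+1$ monitors, each with $N(\beta+1)=\widetilde{\mathcal O}(n)$. The charts, the radii, the running sum of the iterates and the set $F$ also occupy $\widetilde{\mathcal O}(n)$ bits. There are $\widetilde{\mathcal O}(n)$ rounds, so a union bound over Lemmas 2.2 and 2.3 gives the stated probability. We abort any run that exceeds the resource bounds. □

## 4 A Hybrid Algorithm for Exact OT

We now assume that the costs $C_e$ are integers in $[0,n^{\mathcal O(1)}]$. The second stage of the hybrid relies on the following result.

**Theorem 4.1** ([15, Theorem 2])**.** *There is a randomized streaming algorithm that computes, with high probability, exact single-source shortest paths in $n$-vertex directed graphs with nonnegative, polynomially bounded integer lengths. It uses $\widetilde{\mathcal O}(n)$ space and $n^{1/3+o(1)}$ passes.*

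More generally, let $P$ be the number of passes of any such algorithm on $2n+1$ vertices. We may assume that $P\le2n+1$, by the Bellman–Ford algorithm. Running $\mathcal O(\log n)$ copies in parallel and taking the majority for each distance makes the failure probability at most $n^{-6}$.

The hybrid has one parameter, an integer $R\in[1,n^2]$. A larger $R$ makes the first stage longer and leaves fewer atoms for the second.

---

**Algorithm 2:** HYBRID$(\hat c,R)$

**Input:** Polynomially bounded integer costs $\hat c\ge0$ that admit a perfect matching of total cost at most $7n$.

- **Step 1:** Compute $(x,M)=$ CHARTSWEEP$(c,1/R)$ for $c_e=\min\{\hat c_e,R\}/R$. Delete from $M$ the arcs with $c_e=1$.
- **Step 2:** Replace $x_i$ by $\lfloor Rx_i\rfloor$ for $i\in I$, and $x_j$ by $\lceil Rx_j\rceil$ for $j\in J$.
- **Step 3:** Obtain $c'$ from $\hat c$ by lowering the cost of each arc of $M$ until its slack is zero.
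- **Step 4:** While $M$ is not perfect, compute a shortest augmenting path for the slacks under $c'$, update $x$, and augment $M$.

**Output:** $x$ and $M$.

---

### 4.1 Complexity analysis for the hybrid algorithm

**Lemma 4.2.** *With probability at least $1-2n^{-5}$, Algorithm 2 returns an integer potential $x$ that is feasible for $\hat c$, with $\|x\|_\infty=\mathcal O(n^2)$, and a perfect matching whose slacks under $\hat c$ sum to at most $3n$. It uses $\widetilde{\mathcal O}(\sqrt R+nP/R)$ sweeps and $\widetilde{\mathcal O}(n)$ memory.*

*Proof.* The deletion in Step 1 does not change the left side of (17). The optimal average cost for $c$ is at most $7/R$, so

$$n-|M|\le n\big(b(x)+1/R\big)\le8n/R.\tag{18}$$

Pair the unmatched rows and columns arbitrarily. Feasibility gives $x_i-x_j\le1$ for each such pair. Subtracting $nb(x)$ from (17) therefore shows that the slacks of $M$ under $c$ sum to at most $n/R$.

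We have $Rc\le\hat c$, with equality on $M$. After Step 2, the potential is thus feasible for $\hat c$. Rounding increases each slack by less than $2$, so the slacks of $M$ sum to at most $3n$. Step 3 consequently lowers the costs by at most $3n$ in total. At this point, $nb(x)\ge-3n$.

Step 4 is the Hungarian method. It maintains that $x$ is feasible for $c'$ and that the arcs of $M$ have zero slack. Form a directed graph as follows:

- each arc goes from its row to its column, with length equal to its slack;
- each arc of $M$ also appears reversed, with length zero;
- a new source is joined to each unmatched row, with length zero.

This graph can be streamed from $E$ and the memory. Compute the distances $\operatorname{dist}(v)$ from the source, and let $L$ be the least distance to an unmatched column. Then set

$$x_v\leftarrow x_v+L-\min\{\operatorname{dist}(v),L\}.$$

The triangle inequality shows that feasibility is preserved. A matched row has the same distance as its column, so the arcs of $M$ keep zero slack. The arcs of a shortest path to the nearest unmatched column now have zero slack as well, and we augment along this path.

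Each update increases $nb(x)$ by at least $L$, while $nb(x)\le7n$ throughout. The values of $L$ therefore sum to at most $10n$. Hence $\|x\|_\infty=\mathcal O(R+n)$, and all lengths remain polynomially bounded integers.

To recover the path from distances, run the shortest-path algorithm with each length $s$ replaced by $(2n+2)s+1$. Integer division returns the original distances. Since the new lengths are positive, one more sweep finds the parents in a shortest-path tree.

At the end, $x$ is feasible for $\hat c\ge c'$, and $M$ is perfect with zero slack under $c'$. Its slacks under $\hat c$ sum to at most the total amount by which costs were lowered, which is at most $3n$. Step 1 takes $\widetilde{\mathcal O}(\sqrt R)$ sweeps by Theorem 3.5, and Step 4 takes at most $(8n/R)(P+1)$ sweeps by (18). There are at most $n$ shortest-path computations, so a union bound gives the stated probability. □

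Balancing the two stages and scaling the costs gives our main theorem.

**Theorem 4.3.** *Consider the OT problem between two empirical measures with $n$ atoms and polynomially bounded nonnegative integer costs. There is a randomized algorithm that, with probability $1-\mathcal O(n^{-4})$, returns an exactly optimal transportation plan using $\widetilde{\mathcal O}(n)$ memory and $\widetilde{\mathcal O}((nP)^{1/3})$ sweeps. With the algorithm of Theorem 4.1, the number of sweeps is*

$$n^{4/9+o(1)}.$$

*Proof.* Take $R=\lceil(nP)^{2/3}\rceil\le n^2$, so that $\sqrt R+nP/R=\mathcal O((nP)^{1/3})$. Let the integers $(3n+1)C_e$ have $B=\mathcal O(\log n)$ bits, and define

$$C^{(k)}_e:=\big\lfloor(3n+1)C_e/2^{B-k}\big\rfloor,\qquad k=0,\dots,B.$$

We maintain an integer potential $x$ that is feasible for $C^{(k)}$, and for which some perfect matching has total slack at most $3n$. For $k=0$, we take $x=0$.

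Given such a potential for $k-1$, put

$$\hat c_e:=C^{(k)}_e-2x_i+2x_j.$$

This is twice the previous slack plus a bit in $\{0,1\}$. Hence $\hat c\ge0$, and the previous matching has $\hat c$-cost at most $7n$. Let $(x',M)$ be the output of HYBRID$(\hat c,R)$. By Lemma 4.2, the potential $2x+x'$ and the matching $M$ have the required property for $k$. All potentials remain polynomially bounded.

For $k=B$, weak duality shows that the total cost of $M$ under $(3n+1)C$ is within $3n$ of the optimum. All matching costs are multiples of $3n+1$, so $M$ is optimal. We made $\mathcal O(\log n)$ calls to Algorithm 2, and $P=n^{1/3+o(1)}$ gives $(nP)^{1/3}=n^{4/9+o(1)}$. □

**Corollary 4.4.** *In a stream of the edges of an $n$-vertex bipartite graph with polynomially bounded nonnegative integer weights, a maximum-weight matching can be found with high probability in $n^{4/9+o(1)}$ passes and $\widetilde{\mathcal O}(n)$ memory.*

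*Proof.* Pad the two sides to equal size, and let $W$ bound the weights. Give an edge of weight $w$ the cost $W-w$. At the end of each pass, generate one further arc of cost $W$ for every pair. The original edges in a minimum-cost perfect matching form a maximum-weight matching, so Theorem 4.3 applies. □

## 5 Conclusion

We have shown that exact OT between empirical measures takes $n^{4/9+o(1)}$ sweeps in nearly linear memory. The accelerated stage matches all but about $n^{1/9}$ atoms, and each remaining atom costs $n^{1/3+o(1)}$ sweeps.

Several questions remain. First, we have not shown that the exponent $4/9$ is optimal. A faster shortest-path algorithm would lower it through Theorem 4.3, as would a way of finding many augmenting paths at once. Second, the finishing stage uses that all atoms have equal mass, and our argument does not give fewer than $\sqrt n$ sweeps for arbitrary marginals. Finally, a practical method would need to replace the program (5) by a step whose cost is comparable to that of a Sinkhorn update.

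## A Technical Proofs

### A.1 Proof of Lemma 2.3

We use the construction of [21] with integer shifts. Each vertex $u$ independently draws $X_u$ with $\mathbb P(X_u\ge k)=(3/4)^k$. A vertex $v$ chooses the center $u$ that maximizes $X_u-\operatorname{dist}_G(u,v)$, where distance counts arcs and ties are broken by index. Vertices with the same center form a part. We run $\Lambda$ independent copies.

For large $C_0$, all shifts are at most $\Lambda/2$ with probability at least $1-n^{-11}$. Each vertex is then within $\Lambda/2$ arcs of its center, which gives the first property. The centers are found by propagating the best score, with its center, for $\Lambda/2$ sweeps.

By memorylessness, the best score at $v$ exceeds all others by at least $3$ with probability at least $(3/4)^3$. In that event, every neighbor of $v$ chooses the same center. A fixed arc is therefore cut in all copies with probability at most $(37/64)^\Lambda$. A union bound gives the second property. □

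### A.2 Proof of Lemma 2.4

We use $\ell_1$ sparsification [10, 22]. For vectors $\alpha_e\in\mathbb R^k$, weights $f_e\ge0$ and $\kappa\in(0,1/2)$, there are weights $g_e\ge0$ on $\mathcal O(\kappa^{-2}k\log(k/\kappa))$ indices of the support of $f$ such that

$$(1-\kappa)\sum_ef_e|\langle\alpha_e,\omega\rangle|\le\sum_eg_e|\langle\alpha_e,\omega\rangle|\le\sum_ef_e|\langle\alpha_e,\omega\rangle|\qquad\text{for all }\omega\in\mathbb R^k.$$

Apply this with $k=2n+1$, $\kappa=1/(2\Lambda)$ and $\ell_e(x)=\langle\alpha_e,(x,1)\rangle$.

The vector $\sum_e(f_e-g_e)\alpha_e$ has a nonnegative inner product with every $\omega$ such that $\langle\alpha_e,\omega\rangle\ge0$ on the support of $f$. By the Farkas lemma and Carathéodory's theorem, it equals $\sum_eh_e\alpha_e$ for some $h\ge0$ on at most $2n+1$ arcs of this support. Then $f':=g+h$ has $\widetilde{\mathcal O}(n)$ nonzero entries, and

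$$f'[x]=f[x],\qquad|f'|[x]\ge(1-\kappa)|f|[x]\qquad\text{for all }x.$$

Merge the vectors $\lambda_t/T$ along a binary tree, applying this reduction after each merge. At most $\Lambda+1$ vectors are stored at a time. Since $(1-\kappa)^\Lambda\ge1/2$, the final vector $f'$ satisfies $f'[x]=\bar\lambda[x]$ and $|f'|[x]\ge|\bar\lambda|[x]/2$. Let $F'$ be its support. For $x$ feasible on $F'$,

$$|\bar\lambda|[x]\le2|f'|[x]=2f'[x]=2\bar\lambda[x].$$

Evaluating at $x^{\rm init}$ shows that all intermediate weights are polynomially bounded. We may therefore round them to $\mathcal O(\log n)$ bits after each merge, with a total error of at most $1$ in the last inequality, uniformly on $Q$. □

### A.3 Rounding in Lemma 3.1

Let $z$, $\lambda$, $x^\circ$ and $\theta$ be as in the proof of Lemma 3.1. Inequality (8) at $x=x^\circ$ gives $\theta\sum_e\lambda_e\le n^{\mathcal O(1)}$, so the multipliers are polynomially bounded.

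Let $\zeta=n^{-\mathcal O(1)}$ be a sufficiently small power of two. The point $(1-\zeta)z+\zeta x^\circ\in Q$ has slack at least $\zeta\theta$ on $H$ and distortion at most $2K-\zeta K/2$. Rounding its entries to multiples of $\zeta^2$ therefore keeps it in $\mathcal D$ and feasible on $H$. Round $\lambda$ to the same grid.

The scales and $\eta$ are at least $n^{-\mathcal O(1)}$, and the radii are at least $1$. Both sides of (8) and (9) are thus $n^{\mathcal O(1)}$-Lipschitz in $(z,\lambda)$, uniformly in $x\in\mathcal D$. For a small enough $\zeta$, the total change is at most $1$. □

## References

[1] K. J. Ahn and S. Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. *ACM Transactions on Parallel Computing*, 4(4), 2018.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

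[3] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[4] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NIPS*, 2017.

[5] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.

[6] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In *SODA*, 2022.

[7] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. In *FOCS*, 2020.

[8] J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. *ArXiv Preprint: 2605.09547*, 2026.

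[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[10] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[11] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *NIPS*, 2013.

[12] P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In *ICML*, 2018.

[13] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM Journal on Computing*, 18(5):1013–1036, 1989.

[14] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[15] G. Hoppenworth, G. Z. Li, S. Mahabadi, and J. Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. *ArXiv Preprint: 2611.05061*, 2026.

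[16] A. Jambulapati, A. Sidford, and K. Tian. A direct $\widetilde O(1/\varepsilon)$ iteration parallel algorithm for optimal transport. In *NeurIPS*, 2019.

[17] T. Kathuria, Y. P. Liu, and A. Sidford. Unit capacity maxflow in almost $m^{4/3}$ time. In *FOCS*, 2020.

[18] T. Lin, N. Ho, and M. I. Jordan. On the acceleration of the Sinkhorn and Greenkhorn algorithms for optimal transport. Preprint, June 2019.

[19] T. Lin, N. Ho, and M. I. Jordan. On the efficiency of entropic regularized algorithms for optimal transport. *Journal of Machine Learning Research*, 23, 2022.

[20] S. C. Liu, Z. Song, and H. Zhang. Breaking the $n$-pass barrier: A streaming algorithm for maximum weight bipartite matching. *ArXiv Preprint: 2009.06106*, 2020.

[21] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[22] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108(2):363–369, 1990.

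[23] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
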